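# On the price of conditioning on total counts in false discovery rate control

Claude

*Autonomous unpublished manuscript*

**Abstract.** False discovery rate (FDR) procedures for pairs of counts are usually justified given the total count of each pair. We determine the cost of this conditioning for $m$ independent Poisson pairs. We construct a procedure that controls the FDR unconditionally in finite samples. When the means are drawn from any distribution under which some outcome has local FDR below the nominal level, it asymptotically makes as many discoveries as the oracle. If, in addition, the proportion of true nulls exceeds the nominal level and the fold change has infinite support, every procedure that controls the FDR given the totals, randomized or not, falls short by order $m$ discoveries. For means of order $L\in[1,m^{1/8}]$, under a margin condition and a signal condition, we find the minimax order of the shortfall with and without conditioning. The two orders agree if and only if $L$ is at least of order $\log m$. Finally, for both Binomial tests and balanced Fisher's exact tests, we give examples where unconditional FDR control permits rejecting tables whose p-value is 1, while conditional procedures do essentially no better than ignoring the data.

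## 1. Introduction

The Benjamini–Hochberg (BH) procedure [1] loses power when p-values are discrete. The known remedies include randomized p-values [9], critical constants computed from the null distributions [6], and discrete estimators of the proportion $\pi_0$ of true nulls [15]. For Binomial tests (BT's) and Fisher's exact tests (FET's), all of them treat the total count of each table as fixed.

Chen and Sarkar [4] studied a further remedy, the BH procedure applied to mid p-values. Their sufficient conditions for FDR control involve the observed totals and the unknown $\pi_0$, and are restrictive. Their simulations, in which the totals are random, show FDR control much more widely. Their application sets aside 50 of 118 tables because the total is 1. These features suggest two questions. How much power can any FDR procedure attain for such data? How much of it is forfeited by requiring FDR control given the totals?

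Classical theory suggests that little is forfeited. The randomized conditional test is uniformly most powerful unbiased [19], and the conditional score can be efficient for a parameter shared by many tables [14]; see also [21]. We show that multiple testing behaves differently. The tables are independent throughout.

* For Poisson pairs, one procedure controls the FDR for all means and asymptotically matches the oracle, provided that some table has local FDR below the nominal level $\alpha$. If also $\pi_0>\alpha$ and the fold change has infinite support, no conditional procedure matches the oracle (Theorem 1).
* Let the Poisson means be of order $L\in[1,m^{1/8}]$, and define $k$ by $k\log(1+k/L)=\log m$. Under the margin and signal conditions (7), the minimax number of oracle discoveries lost is of order $m/k$ without conditioning and $m/\min\{k,L\}$ with conditioning (Theorem 2).
* For BT's and for FET's with equal group sizes, there are distributions under which tables with total 1 yield discoveries that conditional procedures cannot match (Theorem 3).

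Several of our tools are known. The oracle is that of Sun and Cai [17]. Optimizing over a confidence set for a marginal distribution goes back to Donoho [7] and was developed for empirical Bayes by Ignatiadis and Wager [11]. Closest in spirit, Kline and Walters [13] bound the share of true nulls through moments of bivariate Binomial mixtures. Consistent estimators of $\pi_0$ in one-sample models appear in [3, 12].

The orders in Theorem 2 also arise in estimating Binomial and Poisson mixing distributions [16, 18, 20], and we borrow polynomial approximation and moment matching from that literature. Goeman and Solari [8] study the cost of a different kind of conditioning, on selection events. To our knowledge, neither the separation between conditional and unconditional FDR control for count data nor its order has been established before.

Section 2 gives the setting and a lower bound for all procedures. Section 3 constructs the procedures. Section 4 treats BT's, Section 5 treats tables with total 1, and Section 6 is a discussion.

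## 2. Preliminaries

### 2.1. Notations and conventions

Fix $\alpha\in(0,1/2)$ and $m\ge2$. A *table* is a pair $z=(x,y)$ of non-negative integers, with total $|z|=x+y$. For functions on tables, write $\langle f,\phi\rangle=\sum_zf(z)\phi(z)$ and $\|f\|=\sum_z|f(z)|$. A *rule* is a function $\phi$ from tables to $[0,1]$.

We observe independent tables $Z_i=(X_i,Y_i)$, $1\le i\le m$, each with its own parameter $\theta=(\theta_1,\theta_2)$. The two counts in a table are independent. We consider two models.

* In the *Poisson model*, which underlies the BT, the counts have means $\theta_1,\theta_2\ge0$.
* In the *Binomial model*, which underlies the FET, each count has $N\ge1$ trials, with success probabilities $\theta_1,\theta_2$.

Let $p_\theta(z)$ be the probability of $z$. The $i$th null hypothesis states that the $i$th parameter lies in $\Theta_0=\{\theta_1=\theta_2\}$.

In the Poisson model, put
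$$\mu=\theta_1+\theta_2,\qquad \delta=(\theta_1-\theta_2)/\mu,\qquad q_n(\mu)=e^{-\mu}\mu^n/n!,$$
with $\delta=0$ if $\mu=0$. So $\delta$ is a monotone function of the fold change, and it vanishes exactly on $\Theta_0$. For $|z|=n$,
$$p_\theta(z)=q_n(\mu)\,b_{n,\delta}(x),\qquad b_{n,\delta}(x)=\binom nx\Big(\frac{1+\delta}2\Big)^x\Big(\frac{1-\delta}2\Big)^{n-x}.$$

### 2.2. Two notions of FDR control

A multiple testing procedure (MTP) may use all the tables and independent randomization. Let $R$ and $V$ be its numbers of discoveries and false discoveries, and let $\mathrm{FDP}=V/\max\{R,1\}$.

An MTP is *valid* if $\mathbb E(\mathrm{FDP})\le\alpha$ for all values of the $m$ parameters. It is *conditionally valid* if
$$\mathbb E\big(\mathrm{FDP}\,\big|\,|Z_1|,\dots,|Z_m|\big)\le\alpha$$
for all parameters and all totals of positive probability. Conditional validity implies validity. The BH procedure on conventional or randomized p-values is conditionally valid, and so are the procedures of [6, 15].

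For a distribution $G$ of $\theta$, let $\pi_0=G(\Theta_0)$ and
$$f_G(z)=\int p_\theta(z)\,dG,\qquad \nu_G(z)=\int_{\Theta_0}p_\theta(z)\,dG.$$
Let $\mathcal M_u$ be the set of all pairs $(f_G,\nu_G)$.

More generally, let $\Gamma=(\Gamma_n)_{n\ge0}$ be measures whose masses sum to 1, where $\Gamma_n$ is carried by the parameters under which total $n$ is possible. For $|z|=n$, put
$$f_\Gamma(z)=\int p_\theta(z\mid n)\,d\Gamma_n,\qquad \nu_\Gamma(z)=\int_{\Theta_0}p_\theta(z\mid n)\,d\Gamma_n.$$
Let $\mathcal M_c$ be the set of all pairs $(f_\Gamma,\nu_\Gamma)$. The choice $\Gamma_n^G(d\theta)=\Pr_\theta(|Z|=n)\,G(d\theta)$ shows that $\mathcal M_u\subseteq\mathcal M_c$.

### 2.3. The oracle and the shortfall

For a pair $(f,\nu)$, the local FDR is $\ell=\nu/f$. For $r\in[0,1]$, define
$$v(r)=\min\{\langle\nu,\phi\rangle:\langle f,\phi\rangle=r\}=\max_{0\le s\le1}\Big\{sr-\sum_z\big(sf(z)-\nu(z)\big)_+\Big\}.\tag{1}$$
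The inequality "$\ge$" between the two expressions follows from $\langle\nu,\phi\rangle=sr-\langle sf-\nu,\phi\rangle$. Equality holds when $s$ is an $r$-quantile of $\ell$ under $f$, and $\phi$ is 1 on $\{\ell<s\}$, 0 on $\{\ell>s\}$ and a suitable constant on $\{\ell=s\}$. In particular, $v$ is 1-Lipschitz.

Write $v_G$ for this function when the pair is $(f_G,\nu_G)$, and set
$$D(G)=\max\{r:v_G(r)\le\alpha r\},\qquad \sigma(G)=\sum_z\big(\alpha f_G(z)-\nu_G(z)\big)_+.$$
Thus $D(G)$ is the proportion of hypotheses rejected by the oracle that knows $G$. Also, $\sigma(G)>0$ if and only if some table has local FDR below $\alpha$. The rule $1\{\alpha f_G>\nu_G\}$, and the continuity of $v_G$ together with $v_G(1)=\pi_0$, give respectively
$$\alpha D(G)\ge\sigma(G),\qquad v_G(D(G))=\alpha D(G)\ \text{ if }\pi_0>\alpha.\tag{2}$$

To assess power, we draw the $m$ parameters independently from $G$. The *shortfall* of an MTP is
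$$\Delta(G)=\mathbb E_G\big(D(G)-R/m\big)_+.$$
The positive part denies credit for rejecting very many hypotheses on a rare event, which FDR control alone permits [10].

**Lemma 1.** *Suppose that an MTP is valid and $(f,\nu)\in\mathcal M_u$, or that it is conditionally valid and $(f,\nu)\in\mathcal M_c$. If the tables are i.i.d. from $f$, then for every $r\in[0,1]$,*
$$\mathbb E(r-R/m)_+\ge v(r)-\alpha r.$$

*Proof.* In the first case, draw the parameters from the distribution that defines the pair, and then draw the tables. In the second, draw each total and parameter jointly from $\Gamma$, and then draw the table given its total. In both cases the tables are i.i.d. from $f$ and $\mathbb E(\mathrm{FDP})\le\alpha$.

Given the tables and the randomization, the $i$th null is true with probability $\ell(Z_i)$. Let $A$ be the average of $\ell(Z_i)$ over the rejected hypotheses, with $A=0$ if $R=0$. Then $\mathbb EA\le\alpha$.

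Fix $s\in[0,1]$ and let $W=m^{-1}\sum_i(s-\ell(Z_i))_+$. Then $(R/m)A\ge sR/m-W$. Considering the cases $R/m>r$ and $R/m\le r$ separately gives
$$rA\ge s\min\{R/m,r\}-W\ge sr-W-(r-R/m)_+.$$
Take expectations, maximize over $s$, and use (1). ∎

Lemma 1 implies that no valid MTP, even one that knows $G$, has $\mathbb E_G(r-R/m)_+\to0$ for any $r>D(G)$. So $D(G)$ is the appropriate benchmark.

## 3. Non-asymptotic bounds under independence

The results of this section hold in both models.

### 3.1. Two procedures and their FDR

Let $\hat f$ be the empirical distribution of the tables, and put
$$t_m=3\sqrt{\frac{\log m}{m}},\qquad \hat e=2\sum_z\sqrt{\frac{\hat f(z)}{m}}+t_m.$$
Since $m\hat f(z)$ is an integer, Jensen's inequality and dominated convergence give, for every $G$,
$$\mathbb E_G\,\hat e\le2\sum_z\min\Big\{f_G(z),\sqrt{f_G(z)/m}\Big\}+t_m\to0.\tag{3}$$
The next lemma adapts a bound of [5] to non-identical distributions.

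**Lemma 2.** *Let the $Z_i$ be independent with arbitrary distributions $p_i$, and fix $I\subseteq\{1,\dots,m\}$. With probability at least $1-1/m$,*
$$\Big\|\frac1m\sum_{i\in I}\big(1\{Z_i=\cdot\}-p_i\big)\Big\|\le\hat e.$$

*Proof.* Call the norm $J$, and let $S=\sum_z(\hat f(z)/m)^{1/2}$. Symmetrization with independent random signs $\varepsilon_i$ gives
$$\mathbb EJ\le\frac2m\,\mathbb E\sum_z\Big|\sum_{i\in I}\varepsilon_i1\{Z_i=z\}\Big|\le2\,\mathbb ES.$$
Changing one table changes $J$ by at most $2/m$ and $S$ by at most $1/m$. McDiarmid's inequality therefore gives $\Pr(J-2S>t_m)\le e^{-mt_m^2/8}\le1/m$. ∎

For $\bullet\in\{u,c\}$, let
$$\mathcal C=\{(f,\nu)\in\mathcal M_\bullet:\|f-\hat f\|\le\hat e\}.$$
Call a rule $\phi$ *feasible* if $\mathcal C$ is non-empty and
$$\sup_{(f,\nu)\in\mathcal C}\langle\nu,\phi\rangle+3\hat e\le\alpha\langle\hat f,\phi\rangle.\tag{4}$$

**Procedure $\mathcal P_\bullet$.** If no rule is feasible, reject nothing. Otherwise, choose a feasible $\hat\phi$ that maximizes $\langle\hat f,\phi\rangle$, and reject the $i$th null with probability $\hat\phi(Z_i)$, independently over $i$.

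A maximizer exists. Indeed, a feasible rule can be set to 0 on unobserved tables, and (4) then defines a compact set in finite dimension.

**Proposition 1.** *$\mathcal P_u$ is valid and $\mathcal P_c$ is conditionally valid. Both satisfy $\Pr(\mathrm{FDP}>\alpha)\le3/m$.*

*Proof.* If $t_m>\alpha$, nothing is ever rejected, so assume $t_m\le\alpha$. Fix the parameters, and for $\mathcal P_c$ also condition on the totals. The tables remain independent. Let $I_0$ index the true nulls, and put $\hat\nu=m^{-1}\sum_{i\in I_0}1\{Z_i=\cdot\}$.

The pair $(\mathbb E\hat f,\mathbb E\hat\nu)$ lies in $\mathcal M_\bullet$. It corresponds to the empirical distribution of the parameters or, for $\mathcal P_c$, to that of the totals and parameters. By Lemma 2, outside an event of probability at most $2/m$, this pair lies in $\mathcal C$ and $\|\hat\nu-\mathbb E\hat\nu\|\le\hat e$. Every feasible rule then satisfies
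$$\langle\hat\nu,\phi\rangle-\alpha\langle\hat f,\phi\rangle\le-2\hat e.$$

Given such tables, and provided that a feasible rule exists, $V-\alpha R$ has mean at most $-2m\hat e$. It is a sum of $m$ independent terms, each with range at most 1. By Hoeffding's inequality, it exceeds $-m\hat e$ with probability at most $e^{-2mt_m^2}\le1/m$.

Hence $\mathrm{FDP}\le\alpha-t_m$ with probability at least $1-3/m$. Since $t_m\ge3/m$, the claims follow. ∎

### 3.2. A bound on the shortfall

The two procedures differ only in how much null mass their models can hide. This is measured by
$$\omega_\bullet(\eta)=\sup\Big\{\sum_z\big(\nu(z)-\nu_G(z)\big)_+:(f,\nu)\in\mathcal M_\bullet,\ \|f-f_G\|\le\eta\Big\}.$$
Clearly $\omega_u\le\omega_c$.

**Lemma 3.** *If $\sigma(G)>0$, the shortfall of $\mathcal P_\bullet$ satisfies*
$$\Delta(G)\le\mathbb E_G\min\Big\{1,\frac{\omega_\bullet(2\hat e)+5\hat e}{\sigma(G)}\Big\}+\frac2{\sqrt m}.$$

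*Proof.* By Lemma 2, $\|\hat f-f_G\|\le\hat e$ with probability at least $1-1/m$. On this event $\mathcal C$ is non-empty, and its members satisfy $\|f-f_G\|\le2\hat e$.

Put $\gamma=(\omega_\bullet(2\hat e)+4\hat e)/\sigma(G)$. If $\gamma>1$, the minimum in the bound equals 1, so suppose $\gamma\le1$. Let $\phi^*$ attain $v_G(D(G))$, and set
$$\phi=(1-\gamma)\phi^*+\gamma\,1\{\alpha f_G>\nu_G\}.$$
Then $\alpha\langle f_G,\phi\rangle-\langle\nu_G,\phi\rangle\ge\gamma\sigma(G)$, so $\phi$ satisfies (4). Therefore
$$\langle\hat f,\hat\phi\rangle\ge\langle\hat f,\phi\rangle\ge D(G)-\gamma-\hat e.$$
Given the tables, $R/m$ has mean $\langle\hat f,\hat\phi\rangle$ and variance at most $1/(4m)$. Since $\sigma(G)\le1$, the bound follows. ∎

## 4. Bounds associated with Binomial tests

This section concerns the Poisson model.

### 4.1. A fixed distribution of the means

**Theorem 1.** *Let $G$ be any distribution on $[0,\infty)^2$ with $\sigma(G)>0$.*

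*(a) The shortfall of $\mathcal P_u$ tends to 0 as $m\to\infty$.*

*(b) If $\pi_0>\alpha$ and the distribution of $\delta$ has infinite support, there is $c(G,\alpha)>0$ such that every conditionally valid MTP has $\Delta(G)\ge c(G,\alpha)$, for every $m$.*

*Proof.* (a) By (3) and Lemma 3, it suffices to show that $\omega_u(\eta)\to0$ as $\eta\to0$. Suppose that $\|f_{G_j}-f_G\|\to0$. For $M\ge8$, Chebyshev's inequality gives
$$G_j(\mu>M)\le2\sum_{|z|>M/2}f_{G_j}(z),$$
so the sequence $(G_j)$ is tight.

Any subsequential limit $G'$ has $f_{G'}=f_G$. The generating function of $f_G$ at $(s_1,s_2)\in[0,1]^2$ is the Laplace transform of $G$ at $(1-s_1,1-s_2)$. Hence $G'=G$, and $G_j\to G$ weakly.

The function $\theta\mapsto1_{\Theta_0}(\theta)p_\theta(z)$ is bounded and upper semicontinuous, so $\limsup_j\nu_{G_j}(z)\le\nu_G(z)$ for each $z$. Since $\nu_{G_j}\le f_{G_j}$, we get for every $M$
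$$\limsup_j\sum_z\big(\nu_{G_j}(z)-\nu_G(z)\big)_+\le\sum_{|z|>M}f_G(z).$$
Letting $M\to\infty$ proves (a).

(b) Fix $n$, and let $K_n\subset\mathbb R^{n+1}$ be the convex cone generated by the vectors $b_{n,\delta}$, $|\delta|\le1$. We claim that
$$g_n=\int_{\delta\ne0}b_{n,\delta}\,d\Gamma_n^G$$
is an interior point of $K_n$. Otherwise, some $w\ne0$ satisfies $w\cdot b_{n,\delta}\ge0$ for all $\delta$ and $w\cdot g_n\le0$. Since $q_n(\mu)>0$ off $\Theta_0$, the nonzero polynomial $\delta\mapsto w\cdot b_{n,\delta}$ would then vanish on an infinite set.

Thus $g_n-\rho_nb_{n,0}\in K_n$ for some $\rho_n>0$. Doing this for every $n$ yields a pair $(f_G,\nu)\in\mathcal M_c$ with $\nu(z)>\nu_G(z)$ for all $z$.

Let $\phi$ attain $v(D(G))$ for this pair. By (2), $D(G)>0$, so $\phi\ne0$ and
$$v(D(G))=\langle\nu,\phi\rangle>\langle\nu_G,\phi\rangle\ge v_G(D(G))=\alpha D(G).$$
Lemma 1 with $r=D(G)$ proves (b). ∎

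The proof locates the loss. The Poisson model ties together the tables with different totals, and so identifies the null mass. A conditionally valid MTP must guard against a separate mixing distribution for each total $n$, of which only $n$ moments are identified.

### 4.2. Polynomial bounds on the null mass

For odd $d$, let $T_d$ be the Chebyshev polynomial of degree $d$, and put
$$Q_d(u)=\Big(\frac{T_d(u)}{d\,u}\Big)^2=\sum_{j\le2d}c_ju^j.$$
On $[-1,1]$ we have $|T_d(u)|=|\sin(d\arcsin u)|$. Hence
$$Q_d\ge0\text{ on }\mathbb R,\qquad Q_d(0)=1,\qquad Q_d(u)\le\min\{1,(d\,u)^{-2}\}\text{ on }[-1,1].\tag{5}$$
The coefficients $\tau_j$ of $T_d$ satisfy $\tau_0=0$, $|\tau_1|=d$ and $(j+1)(j+2)\tau_{j+2}=(j^2-d^2)\tau_j$. So $|\tau_j|\le d^j/j!$, which gives
$$|c_j|\le(2d)^j/j!.\tag{6}$$

The next lemma is a version of a coefficient bound in [20].

**Lemma 4.** *Let $Q$ be a real polynomial of degree at most $s$, where $1\le s\le n$, with $|Q|\le1$ on $[-1,1]$. Then $Q(\delta)=\sum_xw(x)b_{n,\delta}(x)$ for some $w$ with $\max_x|w(x)|\le(n+1)e^{s^2/n}$.*

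*Proof.* Define $w$ by
$$H(\zeta):=(1+\zeta)^nQ\Big(\frac{\zeta-1}{\zeta+1}\Big)=\sum_{x=0}^nw(x)\binom nx\zeta^x.$$
Taking $\zeta=(1+\delta)/(1-\delta)$ gives the representation. Also $w(0)=Q(-1)$ and $w(n)=Q(1)$.

For $0<x<n$, let $|\zeta|=a:=x/(n-x)$. Write $\zeta=\xi^2$ with $\operatorname{Im}\xi\ge0$, so that $|\xi\pm\mathrm i|^2=(1+a)(1\pm h)$ for some $h\in[0,1]$. With $\beta=(\xi+\mathrm i)/(\xi-\mathrm i)$, we have
$$\frac{\zeta-1}{\zeta+1}=\frac{\beta+\beta^{-1}}2.$$
The maximum principle gives $|Q((\beta+\beta^{-1})/2)|\le|\beta|^s$. Since $|1+\zeta|=|\xi+\mathrm i|\,|\xi-\mathrm i|$,
$$|H(\zeta)|\le(1+a)^n(1+h)^{(n+s)/2}(1-h)^{(n-s)/2}\le(1+a)^ne^{s^2/n},$$
because the middle expression is largest at $h=s/n$. The point $\zeta=-1$ is covered by continuity.

Cauchy's estimate now gives
$$|w(x)|\binom nx\frac{a^x}{(1+a)^n}\le e^{s^2/n}.$$
The factor multiplying $|w(x)|$ is the modal probability of a Binomial distribution with $n$ trials and success probability $x/n$. It is therefore at least $1/(n+1)$. ∎

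Fix $B\ge1$ and $\sigma_*>0$. For $L\ge1$, let $\mathcal G_L$ consist of all $G$ such that
$$G(L\le\mu\le2L)=1,\qquad G(0<|\delta|\le u)\le Bu\ \text{ for all }u>0,\qquad\sigma(G)\ge\sigma_*.\tag{7}$$
The second condition is a margin condition. It holds, for suitable $B$, when $\delta$ has a bounded density under the alternative. For every $a>0$, it implies
$$\int_{\delta\ne0}\min\{1,(a\delta)^{-2}\}\,dG\le\int_0^1\frac{B}{a\sqrt s}\,ds=\frac{2B}a.\tag{8}$$

**Lemma 5.** *Let $G\in\mathcal G_L$ and let $d$ be odd.*

*(a) If $d\le L/4$, then $\omega_c(\eta)\le2B/d+4/L+5Le^{8d^2/L}\eta$.*

*(b) If $d\ge4L$, then $\omega_u(\eta)\le(4B+2)/d+2(1+d/L)^{3d}\eta$.*

*Proof.* Take a pair $(f,\nu)$ in the relevant model with $\|f-f_G\|\le\eta$. Let $a_n$, $a_n^G$ and $\eta_n$ be the sums of $\nu$, $\nu_G$ and $|f-f_G|$ over tables with total $n$. On these tables, both $\nu$ and $\nu_G$ are multiples of $b_{n,0}$. So the quantity to bound is $\sum_n(a_n-a_n^G)_+$.

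(a) Let the pair come from $\Gamma$, and let $L/2\le n\le4L$. By (5) and Lemma 4 with $s=2d\le n$,
$$a_n\le\int Q_d(\delta)\,d\Gamma_n\le a_n^G+\int_{\delta\ne0}Q_d(\delta)\,d\Gamma_n^G+5Le^{8d^2/L}\eta_n.$$
By (8), the integrals on the right sum to at most $2B/d$. The remaining totals have probability at most $4/L$ under $f_G$, by Chebyshev's inequality. Their $a_n$ therefore sum to at most $4/L$ plus the sum of their $\eta_n$. This proves (a).

(b) Let the pair come from $G'$, and put $u=\mu\delta/(2L)$. Since $Q_d\ge0$ on the whole real line,
$$a_n-a_n^G\le\int_{\delta\ne0}q_n(\mu)Q_d(u)\,dG+\Big|\int q_n(\mu)Q_d(u)\,d(G'-G)\Big|.\tag{9}$$
Under $G$ we have $|\delta|/2\le|u|\le1$. By (5) and (8), the first terms on the right of (9) sum over $n$ to at most $4B/d$.

For the second terms, note that
$$q_n(\mu)u^j=\frac{(n+j)!}{n!\,(2L)^j}\,q_{n+j}(\mu)\,\delta^j.$$
Given total $n+j$, the first count is distributed as the number of plus signs among $n+j$ independent signs with mean $\delta$. The conditional expectation of the product of $j$ of these signs, given that number, does not depend on $\delta$. It is an unbiased estimator of $\delta^j$ bounded by 1. Hence
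$$\Big|\int q_{n+j}(\mu)\,\delta^j\,d(G'-G)\Big|\le\eta_{n+j}.$$
By (6), the second terms of (9) sum over $n\le d$ to at most
$$\sum_{n\le d}\sum_{j\le2d}\binom{n+j}j\Big(\frac dL\Big)^j\eta_{n+j}\le\sum_{h\le3d}\Big(1+\frac dL\Big)^h\eta_h\le\Big(1+\frac dL\Big)^{3d}\eta.$$
Finally, $\mu\le d/2$ under $G$, so Chebyshev's inequality gives $\sum_{n>d}a_n\le2/d+\eta$. ∎

In part (b), the null mass at total $n$ is bounded using tables with totals up to $n+2d$. This step is not available under conditional validity.

### 4.3. The sharp order of the shortfall

Let $n_\alpha=\lceil\log_2(4/\alpha)\rceil$ and $\sigma_\alpha=(\alpha/8)\sum_{n\ge n_\alpha}q_n(1)$. Define $k=k(m,L)>0$ by
$$k\log(1+k/L)=\log m.$$

**Theorem 2.** *Let $B\ge1$ and $0<\sigma_*\le\sigma_\alpha$. There are positive constants $c$, $C$ and $m_*$, depending only on $\alpha$, $B$ and $\sigma_*$, such that for $m\ge m_*$ and $1\le L\le m^{1/8}$,*
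$$\frac ck\le\inf_{\text{valid}}\ \sup_{G\in\mathcal G_L}\Delta(G)\le\frac Ck$$
*and*
$$\frac c{\min\{k,L\}}\le\inf_{\text{conditionally valid}}\ \sup_{G\in\mathcal G_L}\Delta(G)\le\frac C{\min\{k,L\}}.$$
*The upper bounds are attained by $\mathcal P_u$ and $\mathcal P_c$, which do not use $L$, $B$ or $\sigma_*$.*

*Proof.* The constant $C$ may change from line to line. Put $\kappa=\min\{k,L\}$. The definition of $k$, and the inequality $\log(1+s)\ge s\log2$ on $[0,1]$, give
$$1\le k\le\max\{L,\log_2m\}\le Cm^{1/8},\qquad\kappa^2/L\le\log_2m.\tag{10}$$

*Step 1: upper bounds.* If $\kappa\ge10$, apply Lemma 5(a) with $d$ the largest odd integer not exceeding $\kappa/10$. Then $d\ge\kappa/30$, and (10) gives $8d^2/L\le(\log m)/8$. Therefore
$$\omega_c(\eta)\le C/\kappa+5m^{1/4}\eta.\tag{11}$$
If $\kappa<10$, then (11) holds because $\omega_c\le1$.

If $k\ge288L$, apply Lemma 5(b) with $d$ the largest odd integer not exceeding $k/24$. Then $d\ge k/72\ge4L$ and $3d\log(1+d/L)\le(\log m)/8$. Therefore
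$$\omega_u(\eta)\le C/k+5m^{1/4}\eta.\tag{12}$$
If $k<288L$, then (12) follows from (11) and $\omega_u\le\omega_c$.

With $a=1+1/L$, the Cauchy–Schwarz inequality gives
$$\sum_z\sqrt{f_G(z)}\le\big(\mathbb E_Ga^{|Z|}\big)^{1/2}\Big(\sum_za^{-|z|}\Big)^{1/2}\le e\,(L+1).$$
So $\mathbb E_G\hat e\le Cm^{-3/8}$ by (3). Lemma 3 now bounds the shortfalls of $\mathcal P_u$ and $\mathcal P_c$ by $C/k+Cm^{-1/8}$ and $C/\kappa+Cm^{-1/8}$, respectively. By (10), the second terms are absorbed into the first.

*Step 2: two distributions.* Let $G$ have $\mu=L$ and
$$\delta=\begin{cases}0&\text{with probability }1/2,\\ 1&\text{with probability }1/4,\\ \cos\psi&\text{with probability }1/4,\end{cases}$$
where $\psi$ is uniform on $[0,2\pi)$. The margin condition holds because $(2/\pi)\arcsin u\le u$. For $n\ge n_\alpha$,
$$\alpha f_G(n,0)-\nu_G(n,0)\ge q_n(L)\big(\alpha/4-2^{-n-1}\big)\ge\alpha q_n(L)/8.$$
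Since $L\ge1$, this gives $\sigma(G)\ge\sigma_\alpha$, so $G\in\mathcal G_L$. With $D=D(G)$, (2) gives
$$v_G(D)=\alpha D\ge\sigma_\alpha.\tag{13}$$

For odd $d$, define $G_d$ in the same way, but with $\psi$ uniform on the $2d$ points $(2j-1)\pi/(2d)$, $1\le j\le2d$. Exactly two of these points have cosine 0. Hence
$$\nu_{G_d}=(1+\rho)\nu_G,\qquad\rho=1/(2d).\tag{14}$$

For $|z|=n$, the probability of $z$ when $\delta=\cos\psi$ is
$$g_z(\psi)=q_n(L)\binom nx\cos^{2x}(\psi/2)\,\sin^{2(n-x)}(\psi/2).$$
This is a trigonometric polynomial in $\psi$ of degree $n$. Denote its Fourier coefficients by $\tilde g_z(j)$. Averaging over $2d$ equally spaced points removes every frequency that is not a multiple of $2d$, so
$$|f_{G_d}(z)-f_G(z)|\le\frac14\sum_{j\ne0}|\tilde g_z(2dj)|.\tag{15}$$

*Step 3: lower bound for valid procedures.* Let $d$ be the smallest odd integer with $d\ge k$, so that $d\le3k$. Put $h=\log(1+d/L)$, so that $dh\ge\log m$. We have
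$$\Big|\cos\frac{\psi\pm\mathrm ih}2\Big|^2+\Big|\sin\frac{\psi\pm\mathrm ih}2\Big|^2=\cosh h,$$
and therefore
$$\sum_z|g_z(\psi\pm\mathrm ih)|=e^{L(\cosh h-1)}=e^{d^2/(2L+2d)}\le e^{dh/2}.$$
Shifting the contour in the Fourier integral gives $\sum_z|\tilde g_z(j)|\le e^{dh/2-|j|h}$. By (15),
$$\|f_{G_d}-f_G\|\le\frac{e^{-3dh/2}}{2(1-e^{-2dh})}\le m^{-3/2}.$$

Since $v_G$ is 1-Lipschitz, any rule with $\langle f_{G_d},\phi\rangle=D$ satisfies $\langle\nu_G,\phi\rangle\ge v_G(D)-m^{-3/2}$. By (13) and (14),
$$v_{G_d}(D)-\alpha D\ge\rho\sigma_\alpha-2m^{-3/2}.$$
Apply Lemma 1 to $G_d$ with $r=D$. The laws of the $m$ tables under $G$ and $G_d$ differ by at most $m^{-1/2}$ in total variation. So every valid MTP has
$$\Delta(G)\ge\frac{\sigma_\alpha}{6k}-\frac3{\sqrt m}\ge\frac{\sigma_\alpha}{12k},$$
where the last inequality holds for $m\ge m_*$ by (10).

*Step 4: lower bound for conditionally valid procedures.* Now let $d$ be the smallest odd integer with $d\ge L/\sigma_\alpha$, so that $d\le3L/\sigma_\alpha$. Put $\Gamma_n=q_n(L)G_d$ for $n<2d$, and $\Gamma_n=q_n(L)G$ for $n\ge2d$.

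The right side of (15) vanishes when $|z|<2d$, so $f_\Gamma=f_G$. By Markov's inequality, totals of at least $2d$ have probability at most $\sigma_\alpha/2$. Hence (14) gives, for every rule,
$$\langle\nu_\Gamma,\phi\rangle\ge(1+\rho)\langle\nu_G,\phi\rangle-\rho\sigma_\alpha/2.$$
By (13) and Lemma 1, every conditionally valid MTP has
$$\Delta(G)\ge\frac{\rho\sigma_\alpha}2\ge\frac{\sigma_\alpha^2}{12L}.$$
Such an MTP is also valid, so it obeys the bound of Step 3 as well. ∎

Theorem 2 implies that conditioning multiplies the minimax shortfall by a factor of order $\max\{1,k/L\}$. Since
$$\frac kL\log\Big(1+\frac kL\Big)=\frac{\log m}L,$$
this factor stays bounded if and only if $(\log m)/L$ does. The orders of the shortfall are as follows.

| Size of the means | Valid | Conditionally valid |
|---|---|---|
| $L$ fixed | $\log\log m/\log m$ | $1$ |
| $1\le L\le\log m$ | $\log\big(e(\log m)/L\big)/\log m$ | $1/L$ |
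| $\log m\le L\le m^{1/8}$ | $(L\log m)^{-1/2}$ | $(L\log m)^{-1/2}$ |

## 5. Tables with total count one

In both models, the tables $(0,1)$ and $(1,0)$ have conventional two-sided p-value 1 and mid p-value $1/2$. They can nevertheless support discoveries.

**Theorem 3.** *Consider the Poisson model, or the Binomial model with any fixed $N\ge1$. For every $\pi_0\in(0,1)$ and $\varepsilon>0$, there is a distribution $G$ with $G(\Theta_0)=\pi_0$ and $r:=\Pr_G(|Z|=1)>0$ for which the following hold.*

*(a) With probability tending to 1, the rule that rejects exactly the tables with total 1 is feasible for $\mathcal P_u$. Consequently, $\mathcal P_u$ satisfies $\mathbb E_G\min\{R/m,r\}\to r$.*

*(b) For every $m$, every conditionally valid MTP satisfies $\mathbb E_G\min\{R/m,r\}\le(\alpha+\varepsilon)r$.*

*Proof.* For small $b>0$, let $G$ put mass $\pi_0$ at $(b^2,b^2)$, and mass $(1-\pi_0)/2$ at each of $(b,b^2)$ and $(b^2,b)$. As $b\to0$, the probability $r$ is of exact order $b$, while $f_G(1,1)=O(b^3)$ and $\Pr_G(|Z|\ge2)=O(b^2)$. Fix $b$ so small that
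$$2\sqrt{f_G(1,1)}<\alpha r,\qquad\Pr\nolimits_G(|Z|\ge2)\le\varepsilon r.\tag{16}$$

(a) Under a null parameter the two counts are i.i.d. As in Chao's bound for unseen classes [2], the Cauchy–Schwarz inequality gives, for every $(f,\nu)\in\mathcal M_u$,
$$\nu(0,1)=\nu(1,0)\le\sqrt{\nu(0,0)\,\nu(1,1)}\le\sqrt{f(1,1)}.$$
Take $\phi=1\{|z|=1\}$, and suppose that $\|\hat f-f_G\|\le\hat e$. The left side of (4) is then at most $2\sqrt{f_G(1,1)+2\hat e}+3\hat e$, and the right side is at least $\alpha(r-\hat e)$.

By (3), (16) and Lemma 2, $\phi$ is feasible with probability tending to 1. In that case $\langle\hat f,\hat\phi\rangle\ge\langle\hat f,\phi\rangle$, which tends to $r$ in probability. The conditional variance of $R/m$ is at most $1/(4m)$, so (a) follows.

(b) Replace $\Gamma_0^G$ and $\Gamma_1^G$ by point masses of the same sizes at $(b^2,b^2)$. Since $f_G(0,1)=f_G(1,0)$, this gives a pair $(f_G,\nu)\in\mathcal M_c$ with $\nu(z)=f_G(z)$ for $|z|\le1$. By (16), this pair has $v(r)\ge(1-\varepsilon)r$. Lemma 1 gives $\mathbb E_G(r-R/m)_+\ge(1-\varepsilon-\alpha)r$, which is (b). ∎

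For comparison, the MTP that ignores the data and rejects everything with probability $\alpha$ already has $\mathbb E_G\min\{R/m,r\}=\alpha r$. The unconditional procedure succeeds because true nulls cannot produce many tables $(0,1)$ and $(1,0)$ without also producing tables $(1,1)$.

## 6. Discussion

For independent Poisson pairs, part of the conservativeness of discrete FDR procedures is caused by the requirement of FDR control given the totals. No choice of p-value, critical constants, estimator of $\pi_0$ or randomization can remove that part while the requirement is kept. Under (7), this part dominates the minimax shortfall when the means are small compared with $\log m$. For means between $\log m$ and $m^{1/8}$, conditioning changes the minimax shortfall by at most a constant factor.

The results have limitations. The shortfall is measured relative to $m$, so it is informative when a positive proportion of the hypotheses can be rejected. The procedures are designed to establish what is attainable: the margin in (4) is too large for small studies, and we have not studied their computation. We also make no new claim about the BH procedure on unadjusted mid p-values, which is not conditionally valid in general.

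For FET's, we have proved validity and the separation in Theorem 3, but no analogue of Theorems 1 and 2. There the number of identified moments is also limited by $N$, and the joint dependence of the shortfall on $m$, $L$ and $N$ remains to be determined.

## References

1. Benjamini, Y., Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.
2. Chao, A. (1984). Nonparametric estimation of the number of classes in a population. *Scand. J. Statist.* 11, 265–270.
3. Chen, X. (2019). Uniformly consistently estimating the proportion of false null hypotheses via Lebesgue–Stieltjes integral equations. *J. Multivariate Anal.* 173.
4. Chen, X., Sarkar, S. K. (2019). On Benjamini–Hochberg procedure applied to mid p-values. arXiv:1906.01701.
5. Cohen, D., Kontorovich, A., Wolfer, G. (2020). Learning discrete distributions with infinite support. *NeurIPS*.
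6. Döhler, S., Durand, G., Roquain, E. (2018). New FDR bounds for discrete and heterogeneous tests. *Electron. J. Stat.* 12, 1867–1900.
7. Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.
8. Goeman, J. J., Solari, A. On selecting and conditioning in multiple testing and selective inference. arXiv:2207.13480.
9. Habiger, J. D. (2015). Multiple test functions and adjusted p-values for test statistics with discrete distributions. *J. Statist. Plann. Inference* 167.
10. Heller, R., Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. *J. R. Stat. Soc. B* 83.
11. Ignatiadis, N., Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117.
12. Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Stat. Soc. B* 70.
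13. Kline, P., Walters, C. (2021). Reasonable doubt: experimental detection of job-level employment discrimination. *Econometrica* 89.
14. Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Ann. Statist.* 11.
15. Meah, I., Döhler, S. Improved null proportion estimators for multiple discrete tests with plug-in FDR control. arXiv:2307.13557.
16. Miao, Z., Kong, W., Vinayak, R. K., Sun, W., Han, F. (2024). Fisher–Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. *J. Amer. Statist. Assoc.* 119.
17. Sun, W., Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *J. Amer. Statist. Assoc.* 102.
18. Tian, K., Kong, W., Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.
19. Tocher, K. D. (1950). Extension of the Neyman–Pearson theory of tests to discontinuous variates. *Biometrika* 37.
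20. Vinayak, R. K., Kong, W., Valiant, G., Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
21. How much is lost by conditioning on the number of events? arXiv:2612.40759.
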